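# RECOGNIZING POLYMATROIDS IN RESOURCE ALLOCATION PROBLEMS: HARDNESS IN GENERAL AND A QUASI-POLYNOMIAL TEST FOR UNDOMINATED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Suppose that discrete units are allocated to $n$ activities under $m$ upper bounds on groups of activities. The greedy procedure is optimal for every weakly concave objective exactly when the feasible integer allocations form a polymatroid. We ask how hard it is to decide this from the list of bounds. We show that one greedy run for each pair of constraints is a complete set of tests, and that the decision problem is coNP-complete. If the constraints are undominated, meaning that no bound can be lowered and no group enlarged without losing a feasible allocation, we decide it deterministically in quasi-polynomial time. Within the same time bound we compute a shortest formulation of any polymatroid given by such a list of bounds, undominated or not, and decide whether given sets with given ranks are the circuit closures of a matroid.

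---

Many allocation models have a feasible region of the form

$$F=\{z\in\mathbb N^E:\ z(S)\le V(S)\text{ for all }S\in\mathcal A\}.\tag{P}$$

Here $E=\{1,\dots,n\}$ is the set of activities, $z(S)=\sum_{i\in S}z_i$, $\mathcal A$ is a list of $m$ nonempty sets covering $E$, and the capacities $V(S)$ are nonnegative integers. Extending a theorem of Edmonds (1970), Federgruen and Groenevelt (1986, Corollary 1) proved that the greedy procedure is optimal on $F$ for every weakly concave order if and only if $F$ is a polymatroid. They named the difficulty of verifying this condition as an obstacle to using their result, and responded with a catalogue of sufficient conditions. This paper determines how difficult the verification is, up to a quasi-polynomial gap, and locates the source of the difficulty.

Several related recognition problems are solvable in polynomial time. Frank, Király, Pap and Pritchard (2014) decide whether the *real* solutions of a linear system form a generalized polymatroid. A list of circuits can be checked against the elimination axiom, and a list of cyclic flats against the axioms of Sims (1980) and Bonin and de Mier (2008). Mayhew (2008) compares such explicit descriptions of matroids. These results do not cover (P). Its integer solutions may form a polymatroid when its real solutions do not, and it may be exponentially shorter than the lists of facets, circuits and cyclic flats (Example 2).

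Let $\rho(W)=\max\{z(W):z\in F\}$. We call the constraint on $S$ *undominated* if

$$\rho(S)=V(S)\qquad\text{and}\qquad \rho(S+i)>V(S)\ \text{ for all } i\notin S.$$

Every facet-defining constraint of a full-dimensional $\operatorname{conv}F$ is undominated, but an undominated constraint need not define a facet. With $N=m+n$, our results are as follows.

(a) $F$ is a polymatroid if and only if, for all $S,T\in\mathcal A$, one specified greedy run maximizes $z(S\cup T)$ (Theorem 1).

(b) Deciding whether $F$ is a polymatroid is coNP-complete (Theorem 2).

(c) For undominated constraints, it can be decided in $N^{O(\log^{14}N)}$ arithmetic operations, whatever the size of the capacities (Theorem 5).

Thus the case in (c) is not coNP-hard unless all of NP has quasi-polynomial algorithms. We know of no earlier subexponential algorithm for it, even for matroids. We do not obtain a polynomial algorithm, and we have not optimized the exponent.

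The main step is a search for a spanning circuit of a matroid, the analogue of a Hamiltonian cycle. We show that if a matroid is defined by few constraints, then its least spanning circuit stays close to the greedy solution along some ordering whose initial segments have short descriptions. A dynamic program in the style of Held and Karp (1962) then finds it. We prune that program by linear algebra, following the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof (2015). The device of branching so as to remove a fixed fraction of some collection is familiar from Yannakakis (1991) and Fredman and Khachiyan (1996). The use of large and small sides in Lemma 3 is borrowed from the tangles of Robertson and Seymour (1991).

Section 1 fixes notation, and Section 2 proves (a) and (b). Section 3 contains the structural result, and Section 4 the search for a spanning circuit. Section 5 proves (c) and derives two consequences. Section 6 discusses related problems.

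## 1. Notation and Preliminaries

We write $e^i$ for the $i$th unit vector, and use the elementary matroid theory in Oxley (2011). The *nullity* of a set is its size minus its rank. A set of nullity one contains exactly one circuit $C$, and its other elements lie outside $\operatorname{cl}(C)$.

It is convenient to treat allocations as sets of units. Let $\tilde E$ contain a fixed number of copies of each index, larger than every coordinate that occurs below. For $W\subseteq E$, let $\tilde W$ be the set of all copies of indices in $W$. A subset of $\tilde E$ is *feasible* if its *count vector*, which records the number of copies of each index, belongs to $F$. The copies serve only in the proofs; all algorithms work with count vectors.

The region $F$ is a polymatroid if and only if the feasible sets are the independent sets of a matroid (Helgason 1974; see also Bonin, Chun and Fife 2022). In that matroid, $\tilde W$ has rank $\rho(W)$, and its closure consists of all copies of those $i$ with $\rho(W+i)=\rho(W)$. In particular, the constraint on $S$ is undominated exactly when $\tilde S$ is a flat of rank $V(S)$.

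Whether or not $F$ is a polymatroid, the following is immediate from minimality:

(C) Every minimal infeasible set $C$ satisfies $C\subseteq\tilde S$ and $|C|=V(S)+1$ for some $S\in\mathcal A$.

If $F$ is a polymatroid, then $\operatorname{cl}(C)=\operatorname{cl}(\tilde S)$ in (C). Closures of circuits are called *Hamiltonian flats* (see Fife and Oxley 2019). A polymatroid defined by $m$ constraints therefore has at most $m$ Hamiltonian flats.

A *greedy run* through a sequence of indices starts at $0$ and raises each of these coordinates in turn as far as feasibility allows. It takes $O(mn)$ arithmetic operations. At every stage, the current vector is maximal among the feasible vectors supported on the indices already processed. In a polymatroid, greedy runs with additional upper bounds on the coordinates compute the rank of any set of units from its count vector.

## 2. Test Objectives and Hardness

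For $S,T\in\mathcal A$, make one greedy run through $S\cap T$ and then through the rest of $S\cup T$, using any fixed order within each part. Let $\gamma(S,T)$ be the total number of units allocated. Write $F_k=\{z\in F:z(E)\le k\}$.

**Lemma 1.** *If $F$ is not a polymatroid, there are $S,T\in\mathcal A$ such that, with $k=\gamma(S,T)$,*

(i) *$F_k$ is a polymatroid, and*

(ii) *some $z\in F$ supported on $S\cup T$ has $z(E)=k+1$.*

**Proof.** Let $k$ be the largest integer for which $F_k$ is a polymatroid, and let $M$ be its matroid. The augmentation axiom fails for $F_{k+1}$. Hence there are feasible sets $J$ and $X$, of sizes $k$ and $k+1$, such that $J+f$ is infeasible for every $f\in X-J$. Choose them with $|J\cap X|$ largest. Since $J\not\subseteq X$, we may take $g\in J-X$. By the choice of $X$, the set $X+g-f$ is infeasible for every $f\in X-J$.

Take $f_1\in X-J$ and a minimal infeasible set $C_1\subseteq X+g-f_1$. Since $J$ is feasible, $C_1$ contains some $f_2\in X-J$. Take a minimal infeasible set $C_2\subseteq X+g-f_2$. Then $C_1\ne C_2$, and both contain $g$. The sets $C_1$, $C_2$ and $X$ are circuits of $M$. Eliminating $g$ gives a circuit of $M$ inside $X$, which must be $X$. Thus $C_1\cup C_2=X+g$.

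Let $S$ and $T$ correspond to $C_1$ and $C_2$ as in (C). Then $X\subseteq\tilde S\cup\tilde T$, and $C_1\cap C_2$ is an independent set of $M$ in $\tilde S\cap\tilde T$ of size

$$(V(S)+1)+(V(T)+1)-(k+2)=V(S)+V(T)-k.$$

Let $y$ be the result of the greedy run for $S,T$. By maximality and augmentation in $M$, we have $y(S\cap T)\ge V(S)+V(T)-k$ and $y(S\cup T)\ge k$. On the other hand,

$$y(S\cup T)=y(S)+y(T)-y(S\cap T)\le k.$$

So $\gamma(S,T)=k$, and the count vector of $X$ satisfies (ii). ∎

**Theorem 1** (Test objectives). *$F$ is a polymatroid if and only if $\gamma(S,T)=\rho(S\cup T)$ for all $S,T\in\mathcal A$.*

**Proof.** In a polymatroid, all maximal feasible vectors supported on $S\cup T$ have the same sum. The converse is Lemma 1. ∎

**Example 1.** For $z_1+z_2\le1$, $z_2+z_3\le1$, the run starts with $z_2=1$ and gives $\gamma=1$, whereas $\rho(E)=2$. Since the two sets cover $E$, they form a crossing family. The crossing-family condition in Section 4.1.3 of Federgruen and Groenevelt therefore needs an additional hypothesis to guarantee a polymatroid.

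**Example 2.** Take indices $0$ and $a_j,b_j$ for $j=1,\dots,q$, where $q\ge3$. Impose $z_i\le1$ for every $i$, together with

$$z_0+z_{a_j}+z_{b_j}\le2,\qquad z_0+z_{a_j}+z_{b_j}+z_{a_l}+z_{b_l}\le3\quad(j\ne l).$$

These $O(q^2)$ undominated constraints define the forests of the graph formed by $q$ triangles with a common edge. The linear relaxation is not a polymatroid. Indeed, the tree $\{0,a_1,\dots,a_q\}$ is a maximal point of it with sum $q+1$, while setting $z_0=0$ and all other coordinates to $3/4$ gives a feasible point with a larger sum. Every nonempty set of triangles gives a cyclic flat and a facet of the convex hull, so there are at least $2^q-1$ of each. A direct sum with the uniform matroid $U_{q,2q}$ makes the number of circuits exponential as well.

**Theorem 2** (Hardness). *Deciding whether $F$ is a polymatroid is coNP-complete, even if the constraints include $z_i\le1$ for every $i$.*

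**Proof.** By Theorem 1, a pair $S,T$ and a feasible $z$ with $z(S\cup T)>\gamma(S,T)$ certify a negative answer.

It is NP-complete to decide whether a graph has a vertex cover of size at most $k+1$ (Karp 1972). We may assume that $k\ge1$ and that no single vertex covers all edges. Add $k$ isolated vertices, let $E$ be the resulting vertex set, and impose

$$z_i\le1\ (i\in E),\qquad z(E)\le k+1,\qquad z(E-\{u,v\})\le k\ \text{ for each edge } uv.$$

The solutions are the sets of at most $k$ vertices and the vertex covers of size $k+1$. If there is no such cover, they form a uniform matroid. If there is one, they do not form a matroid, because the $k$ added vertices are a maximal solution of smaller size. ∎

In the instances that yield a uniform matroid, the edge constraints are dominated by the valid inequality $z(E)\le k$. The rest of the paper shows that this feature of the reduction cannot be removed unless NP has quasi-polynomial algorithms.

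## 3. The Structure of a Least Spanning Circuit

Throughout this section, $M$ is the matroid on $\tilde E$ of a polymatroid of rank $k$. Its rank function is $r$, and $\rho(W)=r(\tilde W)$. We are given a family $\mathcal H$ of at most $m$ subsets of $E$ such that

(H1) for each $S\in\mathcal H$, $\tilde S$ is a flat of rank less than $k$, and

(H2) the closure of every nonspanning circuit is $\tilde S$ for some $S\in\mathcal H$.

Write $y\prec y'$ if $y_i<y'_i$ at the largest index $i$ where the vectors differ. This total order is preserved by translation. Assume that $M$ has a spanning circuit, and let $X$ be one whose count vector $z$ is least. Put

$$\kappa(W)=\rho(W)+1-z(W).$$

Thus $\kappa(W)$ measures how far $z$ falls short of the greedy total on $W$. We use the parameters

$$K=\max\{2,\lceil\log_2m\rceil\},\quad \varepsilon=\frac1{2K^4},\quad d=1+\left\lceil\frac{(2K+1)\ln n}{\varepsilon}\right\rceil,\quad \nu=K(d+1).$$

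Then $d=O(\log^6N)$ and $\nu=O(\log^7N)$.

Choose $t\le d$, sets $S_1,\dots,S_t\in\mathcal H$, and $\tau\in\{0,\dots,n\}$. Put $D_0=E$. At step $h$, either go *in*, setting $D_h=D_{h-1}\cap S_h$, or go *out*, setting $D_h=D_{h-1}-S_h$. We call

$$W=\{i\in D_t:i\le\tau\}\ \cup\bigcup_{h\text{ an out step}}(D_{h-1}\cap S_h)$$

a *tree set*. The tree sets do not depend on $X$, include $\varnothing$ and $E$, and number at most $(n+1)(2m+1)^d$.

**Theorem 3** (Structure). *There is a chain of tree sets $\varnothing=W_0\subset W_1\subset\dots\subset W_n=E$ with $|W_j|=j$ and $\kappa(W_j)\le\nu$ for all $j$.*

We first prove two lemmas. For $O\subseteq X$ and $R\subseteq\tilde E-X$, define

$$\lambda(O,R)=r\big((X-O)\cup R\big)-k+|O|.$$

This is the rank of $O$ in the dual of $M|(X\cup R)$, so it is nonnegative, and it is nondecreasing and subadditive in $O$. It is also nondecreasing and subadditive in $R$, by submodularity of $r$ and $\lambda(O,\varnothing)\ge0$. For disjoint $U,U'\subseteq E$, put

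$$\lambda[U,U']=\lambda(X\cap\tilde U',\ \tilde U-X).$$

This function is nondecreasing and subadditive in each argument, and

$$\kappa(W)=\lambda[W,E-W].\tag{1}$$

An *exchange* is a pair $(O,R)$ as above such that $|O|=K+1$, $|R|=K$, the set $(X-O)\cup R$ is a base, and every index occurring in $R$ is smaller than every index occurring in $O$. We keep one exchange for each pair of count vectors that occurs, so there are at most $n^{2K+1}$. An exchange is *inside* or *disjoint from* a set if $O\cup R$ is. Let $\Omega(D)$ be the set of exchanges inside $\tilde D$.

**Lemma 2.** *If $\Omega(D)=\varnothing$, and $U$ is an initial segment of $D$ in the natural order, then $\lambda[U,D-U]\le K$.*

**Proof.** Otherwise, the interpretation of $\lambda$ as a dual rank gives a set $O\subseteq X$ of $K+1$ copies of indices in $D-U$ such that $(X-O)\cup(\tilde U-X)$ is spanning. The set $X-O$ is independent and has $k-K$ elements. Extending it to a base with elements of $\tilde U-X$ gives an exchange inside $\tilde D$. ∎

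**Lemma 3** (Splitting). *If $\Omega(D)\ne\varnothing$, there is an $S\in\mathcal H$ with $\kappa(S)\le K$ such that*

$$|\Omega(D\cap S)|\le(1-\varepsilon)|\Omega(D)|\quad\text{and}\quad|\Omega(D-S)|\le(1-\varepsilon)|\Omega(D)|.$$

**Proof.** Suppose not, and write $\Omega=\Omega(D)$. For each $S\in\mathcal H$ with $\kappa(S)\le K$, exactly one of the following holds. Either more than a fraction $1-\varepsilon$ of $\Omega$ is inside $\tilde S$, and we call $\tilde S$ *large*; or more than that fraction is disjoint from $\tilde S$, and we call $\tilde S$ *small*. We also call $\tilde E$ large.

If $C$ is a nonspanning circuit and $\operatorname{cl}(C)=\tilde S$, then $\kappa(S)=|C|-|X\cap\tilde S|\le|C-X|$. Hence

$$\text{every circuit } C \text{ with } |C-X|\le K \text{ has a large or a small closure.}\tag{2}$$

Let $(O,R)\in\Omega$, $e\in R$ and $f\in O$. Since $X-f$ is a base, $X-f+e$ contains a unique circuit $C(e,f)$, and this circuit contains $e$. The count vector of $X-f+e$ precedes $z$, so $C(e,f)$ is not spanning. Therefore $C(e,f)-e+f$ is a proper subset of $X$ and is independent. Writing $G(e,f)=\operatorname{cl}(C(e,f))$, we obtain

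$$f\notin G(e,f).\tag{3}$$

Draw $\omega_j=(O_j,R_j)$, for $j=1,\dots,K$, independently and uniformly from $\Omega$. Consider two events.

(A) For all $h<j$, $e\in R_j$ and $f\in O_j$, the exchange $\omega_h$ is inside $G(e,f)$ if that flat is large, and disjoint from it if it is small.

(B) Every large flat has at least one of $\omega_1,\dots,\omega_K$ inside it.

By independence and (2), event (A) fails with probability at most $\binom K2K(K+1)\varepsilon$. Event (B) fails with probability at most $m\varepsilon^K\le1/2$.

We shall choose $e_j\in R_j$ and $f_j\in O_j$ successively, using only $\omega_1,\dots,\omega_j$, so as to maintain the following property:

(I$_j$) The set $Z_j=X-\{f_1,\dots,f_j\}+\{e_1,\dots,e_j\}$ is spanning and has $k+1$ elements. Its unique circuit $X_j$ has a large closure $G_j$, and $G_j$ contains none of $f_1,\dots,f_j$.

Property (I$_0$) holds with $X_0=X$. Assume (I$_{j-1}$). We abandon the construction if $\omega_j$ is not inside $G_{j-1}$, which has conditional probability less than $\varepsilon$. We also abandon it if one of the conditions in (A) fails for this $j$. Otherwise we proceed in three steps.

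*Choice of $e_j$.* If an exchange $(O,R)$ is inside $G_{j-1}$, then $O$ avoids $f_1,\dots,f_{j-1}$, and so

$$O\subseteq Z_{j-1}\cap G_{j-1}=X_{j-1}.\tag{4}$$

In particular, $O_j\subseteq X_{j-1}$. The set $(X-O_j)\cup\{e_1,\dots,e_{j-1}\}$ has rank at most $k-K+j-1<k$. Since $(X-O_j)\cup R_j$ is a base, some $e_j\in R_j$ lies outside the closure of that set. Thus

$$e_j\notin Z_{j-1},\qquad e_j\in G_{j-1},\qquad e_j\notin\operatorname{cl}(X_{j-1}-O_j).$$

*Choice of $f_j$.* For $f\in O_j$, let $C_f$ be the unique circuit in $X_{j-1}-f+e_j$. It contains $e_j$ and meets $O_j$, and (2) applies to it. Take any $f\in O_j$ and then $f'\in C_f\cap O_j$. The circuits $C_f$ and $C_{f'}$ are distinct, and eliminating $e_j$ shows that $X_{j-1}\subseteq C_f\cup C_{f'}$.

Their closures cannot both be small. If they were, then since $3\varepsilon<1$, some exchange would be inside $G_{j-1}$ and disjoint from both closures, contrary to (4). Choose $f_j\in\{f,f'\}$ so that $C_{f_j}$ has a large closure.

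Since $f_j\in X_{j-1}$, the set $Z_{j-1}-f_j$ is a base. Hence $Z_j$ is spanning, has $k+1$ elements, and has unique circuit $X_j=C_{f_j}$. Also $G_j\subseteq G_{j-1}$, so $G_j$ avoids $f_1,\dots,f_{j-1}$.

*Exclusion of $f_j$.* Put $C=C(e_j,f_j)$ and $G=G(e_j,f_j)$. If $G$ were small, then (A) would give $f_1,\dots,f_{j-1}\notin G$. This would imply $C\subseteq Z_j$, hence $C=X_j$, contradicting the fact that $G_j$ is large.

So $G$ is large, and (A) gives $e_1,\dots,e_{j-1}\in G$. Since $e_j\in G$ too, we have $Z_j\subseteq(X-f_j)\cup G$. The base $X-f_j$ contains the base $C-e_j$ of $G$. Its elements outside $G$ are therefore coloops of the restriction of $M$ to $(X-f_j)\cup G$. It follows that $X_j\subseteq G$, and (3) gives $f_j\notin G_j$. This proves (I$_j$).

The probability that the construction is abandoned or that (B) fails is at most

$$\Big(\tfrac12K^2(K^2-1)+K\Big)\varepsilon+\tfrac12\le\tfrac34.$$

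For some outcome, therefore, both (I$_K$) and (B) hold. But then the large flat $G_K$ misses the element $f_j$ of $\omega_j$ for every $j$, which contradicts (B). ∎

**Proof of Theorem 3.** Build a binary tree with root $E$. A node $D$ is a leaf if $\Omega(D)=\varnothing$. Otherwise take $S$ from Lemma 3, and give $D$ the left child $D_1=D\cap S$ and the right child $D_2=D-S$. Since $(1-\varepsilon)^dn^{2K+1}<1$, the tree has depth at most $d$. By (1) and monotonicity, $\lambda[D_1,D_2]\le\kappa(S)\le K$ at every internal node.

Order $E$ by listing the leaves from left to right, with the natural order inside each leaf. Let $W$ be an initial segment of this ordering. Starting at the root, go left if $W\cap D\subseteq D_1$. Otherwise $W\cap D\supseteq D_1$, and we go right. At the final leaf, $W\cap D$ is an initial segment in the natural order. This path exhibits $W$ as a tree set.

By subadditivity and monotonicity, a step from $D$ to its child $D'$ on this path satisfies

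$$\lambda[W\cap D,\ D-W]\le\lambda[D_1,D_2]+\lambda[W\cap D',\ D'-W].$$

Each step thus contributes at most $K$, and the final leaf contributes at most $K$ by Lemma 2. Hence $\kappa(W)\le K(d+1)=\nu$. ∎

## 4. Finding a Spanning Circuit

We keep $M$ and $\mathcal H$ as in Section 3. Theorem 3 limits the sets $W$ that a dynamic program must visit. We next limit the number of partial solutions that it must store for each $W$.

For $W\subseteq E$ and $0\le u\le\nu$, let $\mathcal Y(W,u)$ be the set of count vectors $y$ of those sets $Y\subseteq\tilde E-\tilde W$ that span $M/\tilde W$ and have nullity $u$ there. All these vectors have the same sum, $k-\rho(W)+u$. For each $y$, use a greedy run to fix a chain $Y_0\subset Y_1\subset\dots\subset Y_u=Y$, where $Y_0$ is a base of $M/\tilde W$ and each step adds one element. Put

$$q(S,\ell)=\rho(S\cup W)-\rho(W)+\ell.$$

For $1\le\ell\le j\le u$ and $S\in\mathcal H$, let $\beta_{j\ell S}(y)=1$ if the set $Y_j\cap\tilde S$ has $q(S,\ell)$ elements, has nullity $\ell$ in $M/\tilde W$, and is a union of circuits of $M/\tilde W$. Otherwise let $\beta_{j\ell S}(y)=0$. These bits can be computed from count vectors by polynomially many greedy runs.

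**Lemma 4** (Low degree). *Let $I\subseteq\tilde W$ be independent, with $|I|=\rho(W)+1-u$. There is a polynomial $\Psi$ over $\mathrm{GF}(2)$, of degree at most $u^2$, such that for every $y\in\mathcal Y(W,u)$,*

$$\Psi(\beta(y))=1\quad\text{if and only if}\quad I\cup Y\text{ is a spanning circuit.}$$

**Proof.** The set $I\cup Y$ has $k+1$ elements. It is therefore a spanning circuit exactly when it contains no nonspanning circuit. For $1\le\ell\le u$, let

$$\Pi_\ell=\{S\in\mathcal H:\ |I\cap\tilde S|+q(S,\ell)=\rho(S)+1\}.$$

Partially order $\Pi_\ell$ by $S\sqsubseteq S'$ if $S\subseteq S'$ and $q(S,\ell)=q(S',\ell)$. Working downward in this order, choose $a_{\ell S}\in\mathrm{GF}(2)$ so that $\sum_{S'\sqsupseteq S}a_{\ell S'}=1$ for every $S\in\Pi_\ell$. These coefficients do not depend on $y$. Define

$$\sigma_{j\ell}=\sum_{S\in\Pi_\ell}a_{\ell S}\,\beta_{j\ell S},\qquad \Psi=\prod_{1\le\ell\le j\le u}(1-\sigma_{j\ell}).$$

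If $S\in\Pi_\ell$ and $\beta_{j\ell S}(y)=1$, then $I\cup Y_j$ has $\rho(S)+1$ elements in $\tilde S$. It then contains a circuit inside $\tilde S$, which is nonspanning by (H1). Consequently, if $I\cup Y$ contains no nonspanning circuit, every $\sigma_{j\ell}$ vanishes and $\Psi=1$.

Otherwise, take the least $j$ for which $Z=I\cup Y_j$ contains a nonspanning circuit $C$. Since $I\cup Y_0$ is independent, $j\ge1$. The set $I\cup Y_{j-1}$ has at most $k$ elements and contains no nonspanning circuit, so it is independent. Thus $Z$ has nullity one.

The set $Q=C\cap Y_j$ is a nonempty union of circuits of $M/\tilde W$. Let $\ell$ be its nullity there, so that $1\le\ell\le j$. By (H2), $\operatorname{cl}(C)=\tilde S_0$ for some $S_0\in\mathcal H$. We have $Z\cap\tilde S_0=C$, and $Q\cup\tilde W$ spans $\tilde S_0\cup\tilde W$. It follows that $|Q|=q(S_0,\ell)$ and $S_0\in\Pi_\ell$. We claim that, for $S\in\Pi_\ell$,

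$$\beta_{j\ell S}(y)=1\quad\text{if and only if}\quad S\sqsupseteq S_0.$$

Suppose that $\beta_{j\ell S}(y)=1$. Then $Z\cap\tilde S$ is dependent, so it contains $C$, and $S\supseteq S_0$. The set $Y_j\cap\tilde S$ contains $Q$, is a union of circuits of $M/\tilde W$, and has the same nullity as $Q$. Deleting any element from a union of circuits lowers its nullity, so $Y_j\cap\tilde S=Q$. Hence $q(S,\ell)=|Q|=q(S_0,\ell)$.

Conversely, suppose that $S\sqsupseteq S_0$. Then $(I\cap\tilde S)\cup Q$ is a subset of $Z\cap\tilde S$ with $\rho(S)+1$ elements. Since $Z$ has nullity one, this subset is all of $Z\cap\tilde S$. Thus $Y_j\cap\tilde S=Q$ and $\beta_{j\ell S}(y)=1$.

The claim and the choice of the coefficients give $\sigma_{j\ell}=1$. Hence $\Psi=0$. ∎

Let $\varphi(y)$ be the vector over $\mathrm{GF}(2)$ listing the values of all monomials of degree at most $\nu^2$ in the bits $\beta_{j\ell S}(y)$, including the constant monomial. Its length is at most $(m\nu^2+1)^{\nu^2}$.

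**Spanning Circuit Algorithm**

*Step 0.* Set $\Lambda(E,0)=\{0\}$, and set $\Lambda(E,u)=\varnothing$ for $u>0$. Perform Steps 1 and 2 for each tree set $W\ne E$, in order of decreasing size, and each $u=0,\dots,\nu$.

*Step 1.* List the vectors in $\mathcal Y(W,u)$ of the form $y'+ce^i$, where $i\notin W$, $W+i$ is a tree set, $y'\in\Lambda(W+i,u')$ for some $u'$, and $c\ge0$. The required sum determines $c$.

*Step 2.* Scan this list in increasing order under $\prec$. Put $y$ into $\Lambda(W,u)$ if $\varphi(y)$ is not in the linear span of the vectors $\varphi(y')$ already retained for $(W,u)$.

*Step 3.* Return a member of $\Lambda(\varnothing,1)$ that is the count vector of a spanning circuit, if there is one.

**Theorem 4** (Search). *Let $\mathcal B$ be a system of at most $m$ constraints $z(S)\le V(S)$, all with $V(S)<k$. Suppose that $\mathcal B$ and $z(E)\le k$ together define a polymatroid of rank $k$. In $N^{O(\log^{14}N)}$ arithmetic operations, one can find $z\in\mathbb N^E$ satisfying $\mathcal B$ with $z(E)=k+1$, or determine that none exists.*

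**Proof.** Let $M$ be the matroid of this polymatroid. The vectors sought are exactly the count vectors of its spanning circuits. Let $\mathcal H$ consist of the closures of the sets in $\mathcal B$, computed by greedy runs. Then (H1) holds. A nonspanning circuit has at most $k$ elements, so it violates a constraint of $\mathcal B$, and (C) gives (H2).

Suppose that a spanning circuit exists, and take $X$, $z$ and $W_0,\dots,W_n$ from Section 3. Let $y^j$ be $z$ with its coordinates in $W_j$ set to zero. Since $X$ is spanning, $y^j\in\mathcal Y(W_j,\kappa(W_j))$. We show by downward induction that $y^j\in\Lambda(W_j,\kappa(W_j))$.

This holds for $j=n$. If it holds for $j+1$, then $y^j$ is listed in Step 1. If $y^j=0$, it is scanned first and retained. Otherwise $I=X\cap\tilde W_j$ is independent, and Lemma 4 applies. Its polynomial $\Psi$ is a linear function of $\varphi$ and has value 1 at $y^j$. If $y^j$ were discarded, $\Psi$ would have value 1 at some retained $y'\prec y^j$. Then $z-y^j+y'$ would be the count vector of a spanning circuit and would precede $z$, a contradiction.

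Thus $z\in\Lambda(\varnothing,1)$, and the algorithm returns a solution.

No list $\Lambda(W,u)$ is longer than $\varphi$. The number of operations is therefore polynomial in $N$, in the number of tree sets, and in $(m\nu^2+1)^{\nu^2}$. Since $\nu=O(\log^7N)$, the stated bound follows. The integers handled have $O(\log(N+k))$ bits. ∎

## 5. Recognition and Shortest Formulations

We return to an arbitrary system (P). The hypothesis of Theorem 4 need not hold for every call made below. We therefore stop each call at the time bound of that theorem, and check directly any vector that it returns.

**Recognition Algorithm**

*Step 1.* For each pair $S,T\in\mathcal A$, put $W=S\cup T$ and $k=\gamma(S,T)$. Skip the pair if some $U\in\mathcal A$ has $W\subseteq U$ and $V(U)=k$. Otherwise run the search of Theorem 4 on the ground set $W$, with the constraints $z(U\cap W)\le V(U)$ for which $V(U)<k$. If it finds a solution with $z(W)=k+1$, reject.

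*Step 2.* Use greedy runs to compute $\rho(S)$ and $\rho(S+i)$ for all $S\in\mathcal A$ and $i\notin S$. Accept if these values show every constraint to be undominated. Otherwise reject.

**Theorem 5** (Main result). *The Recognition Algorithm uses $N^{O(\log^{14}N)}$ arithmetic operations. It accepts if and only if $F$ is a polymatroid and all its listed constraints are undominated. In particular, for an undominated system it decides whether the greedy procedure is optimal for every weakly concave order.*

**Proof.** Suppose first that $F$ is not a polymatroid. Take $S,T,k$ and $z$ from Lemma 1. Since $z$ is feasible and $z(S\cup T)=k+1$, this pair is not skipped. The constraints passed to the search, together with $z(W)\le k$, define the restriction of $F_k$ to $W$. This is a polymatroid of rank $k$, and $z$ is a solution of the search problem. By Theorem 4, Step 1 rejects.

If Step 1 does not reject, $F$ is therefore a polymatroid, and the values computed in Step 2 are correct. It remains to show that Step 1 never rejects an undominated system defining a polymatroid.

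Suppose that it does, through a vector $z$ for the set $W$. Here $\rho(W)=k$, so $z$ is infeasible. It satisfies the constraints of capacity less than $k$, and its sum is $k+1$. Hence it violates a constraint $U$ with $V(U)=k$, and its support lies in $U\cap W$.

Removing one unit from $z$ gives a feasible vector, so $\rho(U\cap W)=k=\rho(W)$. Thus $\tilde U\cap\tilde W$ spans $\tilde W$. Since the constraint on $U$ is undominated, $\tilde U$ is a flat, and so $W\subseteq U$. The pair would then have been skipped, a contradiction.

There are at most $m^2$ searches, which gives the time bound. The last assertion follows from Corollary 1 of Federgruen and Groenevelt. ∎

**Corollary 1** (Shortest formulation). *Suppose that (P) defines a polymatroid; its constraints need not be undominated. The constraints $z(H)\le\rho(H)$, for $\tilde H$ a Hamiltonian flat, define $F$. No system of type (P) defining $F$ has fewer constraints, and every undominated system defining $F$ includes them. They can be computed in $N^{O(\log^{14}N)}$ arithmetic operations.*

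**Proof.** These constraints are valid, and every circuit violates one of them, so they define $F$. By (C), each Hamiltonian flat is the closure of a constraint set in every formulation of $F$. This proves the two assertions about other systems.

To compute the formulation, find the closure $\tilde H$ of each $\tilde S$ with $S\in\mathcal A$. Apply Theorem 4 on the ground set $H$, with $k=\rho(H)$ and the original constraints of capacity less than $k$, restricted to $H$. A solution exists exactly when $\tilde H$ is Hamiltonian. ∎

**Corollary 2** (Circuit closures). *Given $m$ distinct nonempty subsets $H$ of $E$ and integers $r_H\ge0$, one can decide in $N^{O(\log^{14}N)}$ arithmetic operations whether they are exactly the closures of the circuits of a matroid on $E$, with ranks $r_H$.*

**Proof.** Answer no if two listed sets have $r_H=0$. Let $H_0$ be the listed set with $r_H=0$, or $\varnothing$ if there is none. Impose $z(H)\le r_H$ for every listed set. For each $i$ that lies in no listed set with $r_H\le1$, add $z(H_0+i)\le1$, and answer no if $H_0+i$ is already listed. If the desired matroid exists, this is an undominated system for its independent sets. We may therefore answer no unless Theorem 5 accepts.

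If it accepts, the solutions are zero-one vectors and form a matroid on $E$, in which each listed $H$ is a flat of rank $r_H$. An added constraint cannot account for a circuit of this matroid in (C), because any two elements of $H_0+i$ include a loop. So every circuit closure is listed.

It remains to check that each listed flat has a spanning circuit. This is immediate for rank at most one. For larger ranks we use Theorem 4 as in Corollary 1; a spanning circuit then cannot contain two copies of the same index. ∎

## 6. Concluding Remarks and Related Problems

The restriction to zero-one coefficients in Theorem 5 is essential. Let $k\ge3$, and take a graph on at least $k+1$ vertices with no isolated vertex. Impose

$$z_i\le1\quad(i\in E),\qquad z(E)+z_u+z_v\le k+2\quad\text{for each edge } uv.$$

The solutions are the sets of at most $k$ vertices and the stable sets of size $k+1$. A set of $k$ vertices containing an edge is a maximal solution. The solutions thus form a matroid exactly when there is no stable set of size $k+1$. For every $i$, each constraint is tight at some solution with $z_i=1$, so no coefficient can be raised and no right-hand side lowered. With coefficients in $\{0,1,2\}$, recognition is therefore coNP-hard even for constraints that cannot be strengthened in these ways.

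The search of Section 4 also handles linear costs. Number the indices so that $c_1\le\dots\le c_n$, and compare vectors first by cost and then by $\prec$. The proofs use only two properties of the order: it is preserved by translation, and moving a unit to a smaller index makes a vector smaller. Both remain true. If Step 3 returns the least admissible vector, we obtain a minimum-cost spanning circuit within the same number of operations.

Whether undominated systems can be recognized in polynomial time remains open. By the proof of Theorem 5, a polynomial algorithm for the search problem in Theorem 4 would suffice.
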